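# How Many Updates Should a Shared Queue Hold?

Claude

*Autonomous unpublished manuscript*

**Abstract.** $N$ Poisson sources share an exponential first-come-first-served server. A gate admits or blocks each update without seeing its source, and every admitted update is served. For finite-capacity rules that look only at the queue length, we show that each source's average age of information (AoI) is convex in the stationary queue-length distribution. Among these rules, at any given throughput, tail drop with at most one randomized position is best for all sources at once. We then allow the gate unlimited memory. For all loads and weights, tail drop with an explicit buffer size is within one mean service time of the least possible weighted average age. With equal loads and fixed total load $\rho$, the best buffer size is $\Theta(N)$ if $\rho<1$, $\sqrt{2N}+O(1)$ if $\rho=1$, and $\log_\rho N+O(1)$ if $\rho>1$.

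## I. Introduction

The age of information at a monitor is the time since its freshest update was generated [2]. At a first-come-first-served (FCFS) queue, a buffer affects age in two opposite ways. Stored updates keep the server busy, but they delay the updates behind them.

Kaul and Yates [1] found the average age in the multi-source M/M/1 queue by writing stochastic hybrid system (SHS) equations for the M/M/1/$m$ blocking queue and letting $m\to\infty$. The finite buffer is only a technical device there. This work asks at which $m$ one should stop, and whether a more elaborate way of blocking updates would do better.

We consider gates that cannot tell the sources apart. Suppose that $N$ sources offer equal loads with total $\rho$, and measure time in mean service times. Let $\kappa$ solve
$$\sum_{k\ge1}\rho^k(\kappa-k)^+=N .$$
The main result, Theorem 3, shows that a buffer of size $\lfloor\kappa\rfloor$ gives an average age below $N+\kappa$. It also shows that no such gate, whatever it remembers, reaches $N+\kappa-1$. Unequal loads and weights change only the value that plays the role of $N$. Theorems 1, 2 and 4 treat finite-capacity rules that see only the queue length. They identify the form of the exact optimum and locate the best buffer size.

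### A. Prior Work

The SHS method for AoI is due to Yates and Kaul [3]. The average age in the infinite-buffer multi-source M/M/1 queue was obtained in [1], [4], and the age distribution for general service times in [5]. Convexity of FCFS age in a source's generation rate is proved in [6]. None of these results optimizes over admission rules.

For a single source, blocking queues of capacity one and two were analyzed in [7], and buffer size was studied together with deadlines and replacement in [8]. Kesidis, Konstantopoulos and Zazanis [9] advocate keeping at most one update waiting. The closest work on buffer sizing is that of Cao [10], who treats a single stream in a slotted G/G/1/$C$ queue. He gives a recursion for the age distribution, reduces the choice of $C$ to a finite search, and studies how the best $C$ grows with an age-violation threshold. His input laws are more general than ours, but his comparison is among fixed capacities. We treat many sources and compare with randomized and history-dependent rules.

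Replacing queued updates [11] and serving fresh updates first [12] lie outside our model. Deliberate waiting can reduce age [13], which is why a gate's memory cannot simply be ignored. From the viewpoint of one source, our gate resembles a sender on an erasure channel without feedback, as in [14]. The equation for $\kappa$ is a threshold equation of the type in Naor's admission problem [15]. Naor's objective is linear in the queue-length distribution, while age is not.

### B. System Model

Service times are i.i.d. exponential with rate $\mu=1$. Source $i$ generates updates as an independent Poisson process of rate $\rho_i>0$. The total load $\rho=\sum_i\rho_i$ may exceed one. Admitted updates are served FCFS without idling and are never removed. The occupancy $Q(t)$ includes the update in service. The system starts empty, with all ages $\Delta_i(0)=0$.

We use three nested classes of admission rules.

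* A **blind rule** may use the clock, past arrival and departure times, its past decisions, and independent randomization. It does not see source labels or future events.
* An **occupancy rule** admits an arrival that finds $k$ updates with probability $\alpha_k$. For some finite $m\ge1$, the probabilities $\alpha_0,\dots,\alpha_{m-1}$ are positive and $\alpha_m=0$. An instantaneous-queue version of random early detection [16] is an example.
* **Tail drop** with buffer $\beta>0$ is the occupancy rule with $m=\lceil\beta\rceil$, $\alpha_k=1$ for $k<m-1$, and $\alpha_{m-1}=\beta-m+1$. An integer $\beta=m$ gives the M/M/1/$m$ queue.

Given weights $\eta_i\ge0$ that sum to one, the weighted average age is
$$\Delta=\liminf_{T\to\infty}\frac1T\int_0^T\sum_i\eta_i\,\mathrm E[\Delta_i(t)]\,dt.\tag{1}$$
We write $\Delta_i$ for the average age of source $i$ alone, and $\Delta^\beta$ for the value of (1) under tail drop. Let
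$$n_i=\rho/\rho_i,\qquad n=\sum_i\eta_in_i .$$
For equal loads, $n=N$.

## II. A Stochastic Hybrid System for Blind Rules

Fix a source $i$, and put $p=1/n_i$ and $q=1-p$. The labels of the updates are i.i.d. and independent of everything a blind gate sees, so we can average them out.

Let $s_l$ be the time of the $l$th admission. Define $u_0=0$ and $u_l=qu_{l-1}+ps_l$. Given the gate's observations, $u_l$ is the expected timestamp of the freshest source $i$ update among the first $l$ admitted, taken as zero if there is none. With $D(t)$ the number of departures by time $t$, let
$$x_j(t)=t-u_{D(t)+j}\quad(0\le j\le Q(t)),\qquad y(t)=x_{Q(t)}(t).$$
These are the age coordinates of [1], averaged over the labels. In particular $\mathrm E[\Delta_i(t)]=\mathrm E[x_0(t)]$. Since $u_{l-1}\le u_l\le s_l$,
$$t\ge x_0\ge\dots\ge x_Q\ge0,\qquad x_{j+1}\ge qx_j.\tag{2}$$

Every coordinate grows at unit rate. A departure, which has intensity $\mathbf 1_{\{Q>0\}}$, deletes $x_0$ and shifts the other coordinates down. An admission appends the coordinate $qy$. Its intensity $a(t)\in[0,\rho]$ may depend on the whole past.

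For a function $F$ of the state, let $\mathcal AF$ be its time derivative plus the sum of its jumps weighted by their intensities. All intensities and all functions used below are bounded on $[0,T]$. Hence Dynkin's formula $\mathrm E[F(T)]-F(0)=\int_0^T\mathrm E[\mathcal AF]\,dt$ applies.

**Lemma 1.** *For every blind rule and every integer $K\ge1$,*
$$\int_0^T\mathrm E[x_0]\,dt\ \ge\ n_iT+\int_0^T\mathrm E\big[\min(Q,K)+y\mathbf 1_{\{Q=0\}}\big]dt-\mathrm E[V(T)],\tag{3}$$
*where $0\le V\le(K+n_i)x_0$. Equality holds if $Q$ never exceeds $K$.*

*Proof.* Let $j=\min(Q,K)$ and $V=x_0+\dots+x_{j-1}+n_ix_j$. Between jumps, $V$ grows at rate $j+n_i$.

An admission changes $V$ by $y+n_i(qy-y)=0$ if $Q<K$, and leaves it unchanged otherwise. A departure changes $V$ by $-x_0$ if $Q\le K$. If $Q>K$, the change is $-x_0+n_i(x_{K+1}-qx_K)$, which is at least $-x_0$ by (2).

Since $x_0=y$ when $Q=0$, we get $\mathcal AV\ge j+n_i-x_0+y\mathbf 1_{\{Q=0\}}$, with equality when $Q\le K$. Now integrate. ∎

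For the M/M/1/$m$ queue, this identity is obtained in [1] by summing the SHS equations. Lemma 1 extends it to rules with memory. The only term not determined by the occupancy distribution is the age accumulated while the server is idle.

## III. SHS Analysis of Age

Consider an occupancy rule. Put $a_k=\rho\alpha_k$, and let
$$w_0=1,\qquad w_k=a_0\cdots a_{k-1},\qquad Z=\sum_{k\ge0}w_k,\qquad M=\sum_{k\ge1}kw_k,$$
with $w_k=0$ for $k>m$. The stationary occupancy distribution is $\pi_k=w_k/Z$, and the throughput is $\theta=1-1/Z$.

From any state, the probability that a new source $i$ update arrives and is delivered within one time unit is bounded away from zero. Thus $\mathrm E[x_0(t)]$ is bounded. Let $(v_k)$ be any limit point of the time averages of $\mathrm E[y\mathbf 1_{\{Q=k\}}]$. Dynkin's formula for $y\mathbf 1_{\{Q=k\}}$ gives
$$(a_k+\mathbf 1_{\{k>0\}})v_k=\pi_k+qa_{k-1}v_{k-1}+v_{k+1},\qquad0\le k\le m,\tag{4}$$
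with $v_{-1}=v_{m+1}=0$. Appendix A shows that (4) determines $v_0$. Lemma 1 therefore gives
$$\Delta_i=n_i+\sum_kk\pi_k+v_0.\tag{5}$$

To express $v_0$, set $c_{m+1}=0$ and define, for $k=m,\dots,1$,
$$r_k=\frac{w_k}{w_k+c_{k+1}},\qquad c_k=w_k(1-qr_k).\tag{6}$$
Write $C_i(w)=c_1$. This function of $(w_1,\dots,w_m)$ is positive and homogeneous of degree one.

**Theorem 1.** *Under any occupancy rule,*
$$\Delta_i=n_i+\frac{n_i+M+1/C_i(w)}{Z}=n_i(1+\pi_0)+\sum_kk\pi_k+\frac{\pi_0^2}{C_i(\pi)}.\tag{7}$$
*The distributions $\pi$ attainable by occupancy rules form a convex set, and $\Delta_i$ is a convex function on it.*

For the M/M/1/$m$ queue, (6) reduces to $C_i=b_m$, where
$$b_0=0,\qquad b_{m+1}=\rho-\frac{\rho q}{1+b_m}.\tag{8}$$
The $b_m$ increase to the positive root $b$ of
$$b=\rho-\frac{\rho q}{1+b},\qquad\text{equivalently}\qquad b(1+b)=\rho(b+p).\tag{9}$$
For $\rho<1$, letting $m\to\infty$ in (7) gives
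$$\Delta_i^\infty=n_i+\frac{\rho}{1-\rho}+(1-\rho)\Big(n_i+\frac1b\Big).\tag{10}$$
This is the formula of [1], whose constant $\mathcal E_i$ equals $1/(1+b)$.

The last term of (7) is nonlinear and differs from source to source. Nevertheless, all sources agree on how updates should be dropped.

**Theorem 2.** *For every occupancy rule, exactly one tail-drop rule has the same throughput. Unless the two rules coincide, tail drop gives every source a strictly smaller average age. Under tail drop, each $\Delta_i$ is a convex function of the throughput.*

We now allow rules with memory. The function
$$S(x)=\sum_{k\ge1}\rho^k(x-k)^+$$
is continuous, vanishes for $x\le1$, and increases strictly to infinity for $x\ge1$. Define $\kappa>1$ by
$$S(\kappa)=n.\tag{11}$$

**Theorem 3.** *For any loads and weights, the infimum $\Delta^*$ of the weighted average age over all blind rules satisfies*
$$n+\kappa-1<\Delta^*\le\Delta^{\lfloor\kappa\rfloor}<n+\kappa.\tag{12}$$
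*In particular, the M/M/1/$\lfloor\kappa\rfloor$ queue is within one mean service time of optimal among blind rules.*

The lower bound rests on the fact that a blind gate cannot confine its idle time to moments when the monitor is unusually fresh. Lemma 2 in Appendix C shows, in effect, that the mean age of source $i$ during idle time exceeds $1/\rho_i$ under every blind rule. With this in hand, Lemma 1 reduces the problem to a linear one.

**Theorem 4.** *There are numbers $1\le\beta_-\le\beta_+<\infty$ such that $\Delta^\beta$ is strictly decreasing on $(0,\beta_-]$, constant on $[\beta_-,\beta_+]$, and strictly increasing on $[\beta_+,\infty)$. Every best integer buffer size $m^*$ satisfies*
$$\kappa-2<m^*<(1+1/\rho)\kappa .$$
*If $\rho\ge1$, then also $m^*<\kappa+1$.*

Thus, for $\rho<1$, the limit taken in [1] is eventually approached from below. An unlimited buffer is never optimal.

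As $x\to\infty$, $S(x)$ equals $x\rho/(1-\rho)+O(1)$ for $\rho<1$, $x(x-1)/2+O(1)$ for $\rho=1$, and $\Theta(\rho^x)$ for $\rho>1$. Theorems 3 and 4 therefore give the following.

**Corollary.** *For equal loads and fixed $\rho$, as $N\to\infty$:*

| Total load | Best buffer $m^*$ | Least age $\Delta^*$ over blind rules |
|---|---|---|
| $\rho<1$ | $\Theta(N)$ | $N/\rho+O(1)$ |
| $\rho=1$ | $\sqrt{2N}+O(1)$ | $N+\sqrt{2N}+O(1)$ |
| $\rho>1$ | $\log_\rho N+O(1)$ | $N+\log_\rho N+O(1)$ |

## IV. Evaluation

The table evaluates (7), (8) and (11) for equal loads. By Theorem 4, $m^*$ can be identified by comparing neighboring buffer sizes. The last column is a lower bound for every blind rule.

| $N$ | $\rho$ | $m^*$ | $\lfloor\kappa\rfloor$ | $\Delta^2$ (buffer 2) | $\Delta^{\lfloor\kappa\rfloor}$ | $N+\kappa-1$ |
|---|---|---|---|---|---|---|
| 10 | 0.5 | 12 | 11 | 24.29 | 21.85 | 21.00 |
| 10 | 1 | 4 | 5 | 16.17 | 14.74 | 14.00 |
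| 10 | 2 | 3 | 3 | 13.14 | 13.02 | 12.14 |
| 100 | 1 | 14 | 14 | 151.17 | 114.42 | 113.64 |
| 100 | 2 | 5 | 5 | 118.14 | 105.72 | 104.77 |

With many sources, a single waiting place can be far from optimal. An unlimited buffer is also costly, even when the load is tuned. By (10), at every $\rho<1$ its age exceeds
$$N-1+\frac1{1-\rho}+(1-\rho)N\ \ge\ N+2\sqrt N-1 .$$
At any fixed overload, a properly sized buffer reduces the excess over $N$ to a logarithm.

The randomized position in Theorem 2 can be necessary. For two equal sources and $\rho=3/2$,
$$\Delta^1=\tfrac{59}{15}\approx3.933,\qquad\Delta^{5/3}=\tfrac{31}{8}=3.875,\qquad\Delta^2=\tfrac{1106}{285}\approx3.881 .$$
By unimodality, admitting a second update with probability $2/3$ beats every integer buffer size.

## V. Conclusion

For Poisson sources and an exponential FCFS server, the blocking queue that served as a tool in [1] is nearly the best design available to a gate that cannot see source labels. With one randomized position it is exactly optimal among finite-capacity occupancy rules, and no use of history improves on it by a full mean service time. We have not identified the exact optimum among rules with memory, and we do not claim that the constant one is sharp.

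## Appendix A: Proof of Theorem 1

Substitute $v_k=\pi_k(n_i+\phi_k)$ in (4). Using $\pi_{k+1}=a_k\pi_k$ and $1+qn_i=n_i$, we obtain
$$a_0(\phi_0-\phi_1)=1,\qquad(1+a_k)\phi_k=q\phi_{k-1}+a_k\phi_{k+1}\quad(1\le k\le m).\tag{13}$$
The term $a_m\phi_{m+1}$ is absent because $a_m=0$. From (6),
$$r_m=1,\qquad 1/r_k=1+a_k(1-qr_{k+1})\quad(k<m).\tag{14}$$
Downward induction in (13) now gives $\phi_k=qr_k\phi_{k-1}$ for $1\le k\le m$. The first equation of (13) becomes $a_0(1-qr_1)\phi_0=1$, that is, $\phi_0=1/C_i(w)$. Substituting $v_0=(n_i+\phi_0)/Z$ in (5) gives the first form of (7). Homogeneity gives the second.

For convexity, take any sequence $z=(z_1,z_2,\dots)$ in $[0,1]$ and define
$$\gamma_k(z)=\big(p+q(1-z_k)^2\big)\prod_{j=1}^{k-1}qz_j^2 .$$
Completing the square in (6) gives
$$c_k=\big(p+q(1-z_k)^2\big)w_k+qz_k^2c_{k+1}-q(w_k+c_{k+1})(z_k-r_k)^2 .$$
Iterating from $k=1$ to $k=m$, we find
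$$C_i(w)\le\sum_{k\ge1}\gamma_k(z)w_k,\qquad\text{with equality if } z_k=r_k\text{ for }k\le m.\tag{15}$$
So $C_i$ is a minimum of linear functions, and hence concave.

The attainable $\pi$ are the finitely supported probability vectors with $\pi_1>0$ and $\pi_{k+1}\le\rho\pi_k$ for all $k$. They form a convex set. The map $(x,c)\mapsto x^2/c$ is convex and nonincreasing in $c$ for $c>0$. Therefore $\pi_0^2/C_i(\pi)$ is convex, and the other terms of (7) are affine. ∎

## Appendix B: Proof of Theorem 2

Under tail drop, $Z$ is a continuous increasing bijection from $\beta\in(0,\infty)$ onto the interval $(1,\sum_{k\ge0}\rho^k)$. Any occupancy rule has finitely supported $w$ with $w_k\le\rho^k$. Hence a unique tail-drop rule has the same $Z$, and so the same throughput. Denote its vector by $w^*$ and its capacity by $m$.

Let $r$ be the sequence (6) for $w^*$, extended by $r_k=1$ for $k>m$. The tail-drop rates $a_k$ are nonincreasing. We have $r_{m-1}\le r_m=1$, and (14) shows that $r_{k+1}\le r_{k+2}$ implies $r_k\le r_{k+1}$. Both factors in $\gamma_k=\gamma_k(r)$ are therefore nonincreasing in $k$. Thus, under tail drop,
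$$r_1\le r_2\le\cdots\qquad\text{and}\qquad\gamma_1\ge\gamma_2\ge\cdots.\tag{16}$$

The differences $d_k=w_k-w_k^*$, $k\ge1$, sum to zero. They are nonpositive for $k<m$ and nonnegative for $k>m$. By (15) and (16),
$$C_i(w)-C_i(w^*)\le\sum_k\gamma_kd_k=\sum_k(\gamma_k-\gamma_m)d_k\le0 .$$
Similarly, $M-M^*=\sum_k(k-m)d_k\ge0$, with equality only if $w=w^*$. The comparison of ages follows from (7).

Consequently, the tail-drop age at throughput $\theta$ is the minimum of the convex function $\Delta_i(\pi)$ subject to the affine constraint $\pi_0=1-\theta$. Such a partial minimum is convex in $\theta$. ∎

## Appendix C: Proof of Theorem 3

**Lemma 2.** *Let $b$ be the positive root of (9), and let*
$$h_i=\frac{1+n_i\ln(1+b)}{b}.$$
*Then $h_i>n_i/\rho$. Moreover, there is a constant $B_i$ such that, for every blind rule and every $T$,*
$$\int_0^T\mathrm E\big[(y-h_i)\mathbf 1_{\{Q=0\}}\big]dt\ \ge\ -B_i-\frac{\mathrm E[x_0(T)]}{b}.\tag{17}$$

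*Proof.* By (9),
$$\frac{n_i}{\rho}=\frac{n_i}{1+b}+\frac1{b(1+b)} .$$
This is less than $h_i$ because $\ln(1+b)>b/(1+b)$.

Put $\sigma=1/(1+b)$ and $y_*=h_i-1/b$. Then $\rho-b=\rho q\sigma$ and $\sigma e^{bpy_*}=1$. Define
$$\psi(y)=\begin{cases}-e^{b(y_*-y)}/b,&y\le y_*,\\ y-h_i,&y\ge y_*.\end{cases}$$
The function $\psi$ is concave and continuously differentiable, with $\psi'\ge1$ and $\psi(y)\le y-h_i$.

Let $F=\sigma^Q\psi(y)/b$. A departure multiplies $F$ by $1+b$. Hence, when the admission intensity is $a$,
$$\mathcal AF+\psi(y)\mathbf 1_{\{Q=0\}}=\frac{\sigma^Q}{b}R_a(y),$$
where
$$R_a(y)=\psi'(y)+b\psi(y)+a\big(\sigma\psi(qy)-\psi(y)\big).$$

We claim that $R_a\ge0$ for all $a\in[0,\rho]$. Since $R_a$ is affine in $a$, it suffices to check the endpoints. First, $R_0(y)=b(y-y_*)^+\ge0$. Next, for $0\le y\le y_*$,
$$R_\rho(y)=\rho\,|\psi(y)|\,\big(1-\sigma e^{bpy}\big)\ge0 .$$
For $y>y_*$,
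$$R_\rho'(y)=b-\rho+\rho q\sigma\,\psi'(qy)=\rho q\sigma\big(\psi'(qy)-1\big)\ge0 .$$
Since $R_\rho$ is continuous at $y_*$, the claim follows.

Thus $(y-h_i)\mathbf 1_{\{Q=0\}}\ge-\mathcal AF$. Integrating, and using $F\le y/b\le x_0/b$, gives (17) with $B_i=-\psi(0)/b$. ∎

**Lower bound.** Let $h=\sum_i\eta_ih_i$, so that $\rho h>n$. Define $\tau>0$ by
$$\sum_{k\ge0}\rho^k(\tau-k)^+=h .$$
Multiplying by $\rho$ gives $S(\tau+1)=\rho h>n$. Hence $\tau>\kappa-1$. Note that $\tau$ does not depend on the rule.

Take a blind rule with $\Delta<\infty$. Choose $T_l\to\infty$ along which the average in (1) tends to $\Delta$. Passing to a subsequence, assume also that the time average of $\mathrm P(Q=k)$ tends to a limit $\pi_k$ for every $k$. Dynkin's formula for $\mathbf 1_{\{Q>k\}}$, with $a(t)\le\rho$, gives $\pi_{k+1}\le\rho\pi_k$. Hence $\pi_k\le\rho^k\pi_0$.

The boundary terms in (3) and (17) are negligible along this sequence. Indeed, $x_0$ starts at zero and grows at rate at most one, so
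$$\int_0^T\mathrm E[x_0]\,dt\ge\tfrac12\big(\mathrm E[x_0(T)]\big)^2 .$$
Thus $\mathrm E[x_0(T_l)]=O(\sqrt{T_l})$ for every source with $\eta_i>0$.

Choose an integer $K\ge\tau$, so that $\min(Q,K)\ge\tau-(\tau-Q)^+$. Insert (17) in (3), take the weighted sum over sources, divide by $T_l$, and let $l\to\infty$. We obtain
$$\Delta-n\ \ge\ \tau-\sum_{k\ge0}(\tau-k)^+\pi_k+h\pi_0\ \ge\ \tau+\pi_0\Big(h-\sum_{k\ge0}\rho^k(\tau-k)^+\Big)=\tau .$$
Therefore $\Delta^*\ge n+\tau>n+\kappa-1$.

**Upper bound.** Consider any tail-drop rule, with $\phi_k$ as in Appendix A. The second equation of (13) can be written
$$p\phi_{k-1}=(\phi_{k-1}-\phi_k)-a_k(\phi_k-\phi_{k+1}).$$
Multiplying by $w_k$ and summing, the right side telescopes to $a_0(\phi_0-\phi_1)=1$. Hence
$$\sum_{k=1}^mw_k\phi_{k-1}=n_i .$$

The $\phi_k$ are nonnegative and nonincreasing. By (16), the differences $\phi_{k-1}-\phi_k=(1-qr_k)\phi_{k-1}$ are also nonincreasing, so each is at most $1/a_0$. Since $w_k\le a_0w_{k-1}$,
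$$(Z-1)\phi_0-n_i=\sum_{k=1}^mw_k(\phi_0-\phi_{k-1})\le\sum_{k=1}^m(k-1)w_{k-1}<M .$$

Put $H=\sum_i\eta_i/C_i(w)$ and $J=\Delta^\beta-n$. By (7), $J=(n+M+H)/Z$. We have just shown that $(Z-1)H<n+M$, and so
$$H<J<\frac{n+M}{Z-1}.\tag{18}$$
For $\beta=\lfloor\kappa\rfloor$, equation (11) reads $\kappa(Z-1)-M=n$. The right side of (18) then equals $\kappa$. ∎

## Appendix D: Proof of Theorem 4

For $\beta\le1$, (7) gives $J=n/a_0+a_0/(1+a_0)$ with $a_0=\rho\beta$. This is strictly decreasing because $n\ge1$.

On the piece $m-1<\beta\le m$, only $w_m$ varies. Differentiating (6) gives $\partial C_i/\partial w_m=\gamma_m$, where $\gamma_m=\gamma_m(r)$ depends on $i$. Hence
$$Z\frac{dJ}{dw_m}=m-J-\Gamma,\qquad\Gamma=\sum_i\eta_i\frac{\gamma_m}{C_i^2}\ge0 .$$
By (15) and (16), $C_i\ge\gamma_m(Z-1)$. Together with (18), this gives $\Gamma\le H/(Z-1)<J/(Z-1)$. Therefore
$$m-\frac J\theta<Z\frac{dJ}{dw_m}\le m-J.\tag{19}$$
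For $m\ge2$, $J$ is smooth on the closed interval $0\le w_m\le\rho^m$, and at $w_m=0$ it agrees with the preceding piece. The upper bound in (19) thus also holds for the right derivative at $\beta=m-1$.

If $\rho\ge1$, then $J\ge M/Z\to\infty$ as $\beta\to\infty$. If $\rho<1$, then $J/\theta$ is bounded for $\beta\ge1$ by (18), so (19) makes $J$ strictly increasing for large $\beta$. In both cases the minimizers form a nonempty compact subset of $[1,\infty)$.

By Theorem 2, $J$ is convex in $\theta$, and $\theta$ increases strictly with $\beta$. The minimizers therefore form an interval $[\beta_-,\beta_+]$, with strict monotonicity on either side. It follows that
$$\lfloor\beta_-\rfloor\le m^*\le\lceil\beta_+\rceil .$$

At any minimizer, Theorem 3 gives $\kappa-1<J<\kappa$. The right derivative at $\beta_-$ is nonnegative. Applying (19) with $m=\lfloor\beta_-\rfloor+1$ yields $\lfloor\beta_-\rfloor\ge J-1>\kappa-2$.

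The left derivative at $\beta_+$ is nonpositive. Applying (19) with $m=\lceil\beta_+\rceil$ yields $m\theta<J<\kappa$. Since $\beta_+\ge1$, we have $\theta\ge\rho/(1+\rho)$, and so $m<(1+1/\rho)\kappa$. If $\rho\ge1$, then $Z>m$. This gives $m\theta>m-1$, and hence $m<\kappa+1$. ∎

## References

[1] S. K. Kaul and R. D. Yates, "Timely updates by multiple sources: The M/M/1 queue revisited," arXiv:2002.02817, 2020.

[2] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" in *Proc. IEEE INFOCOM*, 2012.

[3] R. D. Yates and S. K. Kaul, "The age of information: Real-time status updating by multiple sources," *IEEE Trans. Inf. Theory*, vol. 65, no. 3, 2019.

[4] M. Moltafet, M. Leinonen, and M. Codreanu, "On the age of information in multi-source queueing models," *IEEE Trans. Commun.*, vol. 68, no. 8, 2020.

[5] Y. Inoue and T. Takine, "Exact analysis of the age of information in the multi-source M/GI/1 queueing system," arXiv:2404.05167, 2024.

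[6] Y. Inoue, M. Mandjes, and L. Ravner, "Structure-aware online optimization of the age of information with unknown system statistics," arXiv:2610.13142, 2026.

[7] M. Costa, M. Codreanu, and A. Ephremides, "On the age of information in status update systems with packet management," *IEEE Trans. Inf. Theory*, vol. 62, no. 4, 2016.

[8] C. Kam, S. Kompella, G. D. Nguyen, J. E. Wieselthier, and A. Ephremides, "Controlling the age of information: Buffer size, deadline, and packet replacement," in *Proc. IEEE MILCOM*, 2016.

[9] G. Kesidis, T. Konstantopoulos, and M. A. Zazanis, "Age of information without service preemption," arXiv:2104.08050, 2021.

[10] D. Cao, "A recursive characterization of age of information in G/G/1/C queues," arXiv:2612.28057, 2026.

[11] N. Pappas, J. Gunnarsson, L. Kratz, M. Kountouris, and V. Angelakis, "Age of information of multiple sources with queue management," in *Proc. IEEE ICC*, 2015.

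[12] A. M. Bedewy, Y. Sun, and N. B. Shroff, "Minimizing the age of information through queues," arXiv:1709.04956, 2017.

[13] Y. Sun, E. Uysal-Biyikoglu, R. D. Yates, C. E. Koksal, and N. B. Shroff, "Update or wait: How to keep your data fresh," *IEEE Trans. Inf. Theory*, vol. 63, no. 11, 2017.

[14] S. Feng and J. Yang, "Age of information minimization for an energy harvesting source with updating erasures: With and without feedback," arXiv:1808.05141, 2018.

[15] P. Naor, "The regulation of queue size by levying tolls," *Econometrica*, vol. 37, no. 1, 1969.

[16] S. Floyd and V. Jacobson, "Random early detection gateways for congestion avoidance," *IEEE/ACM Trans. Netw.*, vol. 1, no. 4, 1993.
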